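# Arm-Wise Randomization Beats Round-Wise Randomization Even When One Arm Is Played per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling (TS) for *combinatorial linear semi-bandits (CLS)* can draw one parameter per round or one per arm. The second option, *arm-wise randomization*, was introduced to diversify the arms played together, so it seems pointless when only one arm is played. We show that it matters even then, and in the leading term of the regret. On any fixed set of $N$ arms in dimension $d$, suitably tuned arm-wise TS has regret $\tilde O(d^{3/4}\sqrt T)$. The published bounds for TS on general finite arm sets are at least $d\sqrt T$. We also show that no tuning gives round-wise TS this improvement: its worst-case regret on fixed arm sets is $\tilde\Omega(d\sqrt T)$, even when $\log N$ is polylogarithmic in $T$. The upper bound extends to semi-bandits with batched feedback.

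## I. Introduction

In the linear bandit (LB) problem, a learner repeatedly plays an arm whose mean reward is linear in a known feature vector. In CLS, the learner plays $k$ arms at once and observes each reward. TS handles both problems by fitting a ridge estimator to all past data and perturbing it by $v$ standard errors.

Takemura and Ito [1] distinguished two ways of doing this. *Round-wise* TS scores all arms with one perturbed parameter, and *arm-wise* TS uses an independent one for each arm. They observed that the round-wise version tends to spend all $k$ plays on one cluster of similar arms, while the arm-wise version spreads them out. They stated the same regret bound for both.

Their explanation says nothing when $k=1$, although the algorithms still differ. We therefore ask: **does arm-wise randomization help when there is nothing to diversify?**

It does, and we prove this in two parts. First, under arm-wise TS the estimation error of every arm is only $\tilde O(d^{1/4})$ standard errors, where the usual confidence ellipsoid gives $\tilde O(\sqrt d)$. Thus $v\approx d^{1/4}$ suffices, and the regret is $\tilde O(d^{3/4}\sqrt T)$. Second, round-wise TS can amplify reward noise until its estimator is badly biased. It needs $v\approx\sqrt d$ and has worst-case regret $\tilde\Omega(d\sqrt T)$.

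Given the same data, each arm's score has the same distribution under both algorithms. The gap comes entirely from the dependence between scores.

## II. Related Work

For CLS, Qin, Chen, and Zhu [2] proposed C²UCB. Takemura *et al.* [3] obtained regret $\tilde O(d\sqrt{kT}+dk)$, and their matching lower bound uses exponentially many arms. For LB with finitely many arms, regret $\tilde O(\sqrt{dT})$ is attainable by splitting the data among several estimators [4], [5]. Our subject is TS itself, which does not split the data.

Round-wise TS has regret $\tilde O(d^{3/2}\sqrt T)$ in general [6], [7] and $\tilde O(d\sqrt{T\log N})$ with $N$ arms [6]. The latter remains the benchmark for randomized exploration [8]. Gopalan [9] obtained $O(d\sqrt T)$ on general action sets by freezing the estimator in stages.

Hamidi and Bayati [10] and Lattimore [11] showed that adaptive sampling can accumulate many small biases in one direction. Our lower bound uses their idea. Its new ingredient is a fixed arm set that keeps these biases large however heavily the variance is inflated.

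Inference from a nearly deterministic design goes back to Lai and Wei [12], and has recently been used to prove central limit theorems for LB [13], [14]. Balancing added noise against selection bias at a fourth root is familiar from adaptive data analysis [15]. Other borrowed techniques are credited where they appear.

## III. Combinatorial Linear Semi-Bandit

### A. Problem Setting

There are $N$ arms with fixed nonzero features $x_1,\dots,x_N\in\mathbb R^d$ and means $\mu_i=x_i^\top\theta^*$. The arms are partitioned into $k$ blocks, and a super arm contains one arm from each block. This describes a recommender that serves $k$ users between model updates. The case $k=1$ is LB.

In round $t$, the learner plays a super arm $I_t$ and observes $r_t(i)=\mu_i+\eta_t(i)$ for $i\in I_t$. With $I^*$ an optimal super arm, the regret is
$$R(T)=\sum_{t\le T}\Big(\sum_{i\in I^*}\mu_i-\sum_{i\in I_t}\mu_i\Big).$$

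### B. Assumptions on Rewards and Features

We assume $\|x_i\|_2\le1$ and $\|\theta^*\|_2\le1$. Given the past and $I_t$, the noises $\eta_t(i)$ are independent and 1-sub-Gaussian. As in [1], their distributions may depend on the history.

## IV. Motivating Examples

This section is heuristic, and the proofs do not rely on it.

### A. Bias in a Shared Coordinate

Take about $d$ pairs of arms $\pm\mathbf e_f+d^{-1/2}\mathbf e_o$, where each pair has its own coordinate $f$ and all share $o$. A learner prefers the sign that the noise has favored. Its later rewards then fall short of its predictions, and the regression attributes the shortfall to $o$.

If the chosen signs are strongly correlated with the noise, the bias in $o$ is about $\sqrt d$ standard errors. Perturbations of size $v$ reduce the correlation to about $1/v$. The bias becomes $\sqrt d/v$, which the perturbations cover once $v\ge d^{1/4}$.

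### B. Amplification in Clustered Cases

Round-wise TS can rebuild the correlation. Take two sets $A,B$ of $m$ coordinates. Let one cluster contain all vectors that are $\pm1$ on $A$ and have a single entry $\pm\sqrt{2m}$ on $B$. Let a second cluster be its mirror image.

Under a shared sample $\theta$, the best score in the first cluster is $\|\theta_A\|_1+\sqrt{2m}\|\theta_B\|_\infty$. This is governed by the uncertainty in $A$. However, playing the cluster teaches more about $B$, so it lowers its rival's score faster than its own. Any small lead grows exponentially.

Under arm-wise TS, an arm's perturbation depends only on the uncertainty in the direction that the arm measures. This makes the feedback negative.

## V. Algorithms

We study the two TS algorithms of [1], with constant $v$. Start from $V_0=\lambda I$ and $b_0=0$. In round $t$:

1. Compute $\hat\theta_t=V_{t-1}^{-1}b_{t-1}$.
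2. *Round-wise:* draw $\tilde\theta_t\sim\mathcal N(\hat\theta_t,v^2V_{t-1}^{-1})$ and give arm $i$ the score $x_i^\top\tilde\theta_t$. *Arm-wise:* use an independent draw for each arm.
3. Play the arm with the highest score in each block.
4. Set $V_t=V_{t-1}+\sum_{i\in I_t}x_ix_i^\top$ and $b_t=b_{t-1}+\sum_{i\in I_t}r_t(i)x_i$.

## VI. Regret Analysis

Let $L=10\log(4dNT)$ and $K=\lambda+dk/\lambda$. The symbols $\tilde O$ and $\lesssim$ hide absolute powers of $L$.

**Theorem 1 (Upper bound for arm-wise TS).** There is an absolute constant $c$ with the following property. If $\lambda\ge kL^c$ and $v\ge L^c\sqrt K$, then with probability at least $1-1/T$, arm-wise TS satisfies
$$|x_i^\top(\hat\theta_t-\theta^*)|\lesssim\sqrt K\,\|x_i\|_{V_{t-1}^{-1}}\qquad\text{for all }t\le T,\ i\le N.\tag{1}$$
Moreover, $\mathbb E R(T)\lesssim v\sqrt{dkT}$. For $k\le d$, the choice $\lambda=L^c\sqrt{dk}$ and $v=L^c\sqrt K$ gives
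$$\mathbb E R(T)=\tilde O\big((dk)^{3/4}\sqrt T\big).$$

**Theorem 2 (Lower bound for round-wise TS).** There is an absolute constant $c$ with the following property. Let $d\ge\max\{c,(\log T)^c\}$ and $T\ge d^{80}$. For every $\lambda\ge1$ and $v>0$, there is an instance with $k=1$ and $\log N=O(\log^4T)$ on which round-wise TS has
$$\mathbb E R(T)\ge d\sqrt T/(\log T)^{28}.$$

For $k=1$, the optimally tuned algorithms are therefore separated by a factor of at least $d^{1/4}$, up to logarithms. Theorem 2 also shows that tuning cannot improve the power of $d$ in the finite-arm bound of [6]. For $k\le d$, Theorem 1 improves on the rate $d\sqrt{kT}$ of [3] by a factor of $(d/k)^{1/4}$ in our setting.

The logarithmic factors are large, so the separation is asymptotic. The instance in Theorem 2 uses history-dependent noise. We do not treat changing features or other constraints, and we do not prove a lower bound matching Theorem 1.

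## References

[1] K. Takemura and S. Ito, "An arm-wise randomization approach to combinatorial linear semi-bandits," ICDM, 2019.

[2] L. Qin, S. Chen, and X. Zhu, "Contextual combinatorial bandit and its application on diversified online recommendation," SDM, 2014.

[3] K. Takemura *et al.*, "Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions," AAAI, 2021.

[4] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," JMLR, 2002.

[5] W. Chu, L. Li, L. Reyzin, and R. Schapire, "Contextual bandits with linear payoff functions," AISTATS, 2011.

[6] S. Agrawal and N. Goyal, "Thompson sampling for contextual bandits with linear payoffs," ICML, 2013; revised as arXiv:1209.3352.

[7] M. Abeille and A. Lazaric, "Linear Thompson sampling revisited," AISTATS, 2017.

[8] T. Hwang and M. Oh, "Linear ensemble sampling with smaller ensembles," arXiv:2609.13954.

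[9] A. Gopalan, "Efficient randomized sampling for linear bandits with optimal minimax regret," arXiv:2612.40460.

[10] N. Hamidi and M. Bayati, "On frequentist regret of linear Thompson sampling," arXiv:2006.06790.

[11] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," COLT, 2023.

[12] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," Ann. Statist., 1982.

[13] W. Fan, K. Tan, and Y. Wei, "Statistical inference under adaptive sampling with LinUCB," arXiv:2512.00222.

[14] S. Praharaj and K. Khamaru, "Avoiding the price of adaptivity: Inference in linear contextual bandits via stability," arXiv:2512.20368.

[15] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," AISTATS, 2016.

[16] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," NIPS, 2011.

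[17] J. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., 2012.

[18] D. Freedman, "On tail probabilities for martingales," Ann. Probab., 1975.

[19] C. Borell, "The Brunn–Minkowski inequality in Gauss space," Invent. Math., 1975.

[20] G. Goranci *et al.*, "An online sparsification algorithm from the book," arXiv:2607.23098.

[21] J. Abernethy, C. Lee, and A. Tewari, "Fighting bandits with a new kind of smoothness," NIPS, 2015.

[22] M. Li, G. Miller, and R. Peng, "Iterative row sampling," FOCS, 2013.

[23] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," Comm. Pure Appl. Math., 2008.

## Appendix

### A. Preliminary

#### 1) Definitions

We write $C$ for absolute constants, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $h=\varphi/\Phi$. Let $\zeta=e^{-L}$ and $\epsilon=4\sqrt{kL/\lambda}$. Define
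$$Q_t=\sum_{t'\le t}\sum_{i\in I_{t'}}\eta_{t'}(i)x_i,\qquad e_t(i)=x_i^\top(\hat\theta_t-\theta^*),\qquad w_t(i)=v\|x_i\|_{V_{t-1}^{-1}}.$$
Then $\hat\theta_{t+1}-\theta^*=V_t^{-1}(Q_t-\lambda\theta^*)$.

Let $p_t(i)$ be the probability, given the past, that arm $i$ is played. Put $P_t(i)=p_t(i)+\zeta$ and $n_t=\sum_{t'\le t}P_{t'}\in\mathbb R^N$. Define
$$U(n)=\lambda I+\sum_in(i)x_ix_i^\top,\quad U_t=U(n_t),\quad s_t(i)=\|x_i\|^2_{U_{t-1}^{-1}},\quad m_t(i)=P_t(i)s_t(i).$$
Under the hypotheses of Theorem 1, $U_t-U_{t-1}\preceq\rho U_{t-1}$ with $\rho=2k/\lambda\le1/4$. Since $y\le2\log(1+y)$ on $[0,1]$, telescoping log-determinants gives
$$\sum_{t,i}m_t(i)\le dL,\qquad\sum_t\sum_{i\in I_t}\|x_i\|^2_{V_{t-1}^{-1}}\le dL.\tag{2}$$
We compare designs using
$$\mathsf D(n,\bar n)=\sum_i\Big(\sqrt{n(i)}-\sqrt{\bar n(i)}\Big)^2\,x_i^\top\big(U(n)^{-1}+U(\bar n)^{-1}\big)x_i.$$

#### 2) Known Results

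**(K1)** [16, Theorem 1] With probability at least $1-\delta$, we have $\|Q_t\|^2_{V_t^{-1}}\le2\log(1/\delta)+\log\det(V_t/\lambda)$ for all $t$.

**(K2)** [17] For a fixed symmetric $H$ and a random symmetric $Y$, we have $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\log\mathbb Ee^Y}$.

**(K3)** [17] Let $Y_i$ be independent centered symmetric $d\times d$ matrices with $\|Y_i\|\le b$ and $\|\sum\mathbb EY_i^2\|\le\sigma^2$. Then $\Pr(\|\sum Y_i\|\ge a)\le2d\,e^{-a^2/(2\sigma^2+2ab)}$.

**(K4)** [18] Consider a martingale that starts at 0 and has increments bounded by $b$. It reaches absolute value $a$ while its predictable variation is at most $\sigma^2$ with probability at most $2e^{-a^2/(2\sigma^2+2ab)}$.

**(K5)** [19] The $r$-neighborhood of a set of standard Gaussian measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+r)$.

### B. Lemmas for Bounding the Estimation Error

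If $\lambda>d$, then (1) follows from (K1). We therefore assume $\lambda\le d$, so that $\epsilon\ge d^{-1/2}$. We will show that the possible designs $n_t$ fall into $e^{\tilde O(K)}$ classes of diameter $\tilde O(K)$. The hidden factors do not depend on $c$.

**Lemma 1.** With probability at least $1-1/(2T)$, for all $t\le T$:

(a) $\|Q_t\|^2_{V_t^{-1}}\lesssim d$;

(b) $\sum_{t'\le t}\sum_ip_{t'}(i)e_{t'}(i)^2\lesssim d$;

(c) $(1-\epsilon)U_t\preceq V_t\preceq(1+\epsilon)U_t$.

*Proof.* Part (a) is (K1) with $\delta=\zeta$.

For (b), let $\Lambda_t=\|\hat\theta_{t+1}-\theta^*\|_{V_t}^2$. In round $t$, let $X$ have the played features as rows, and let $e,\eta\in\mathbb R^k$ be their errors and noises. Put $H=XV_{t-1}^{-1}X^\top\preceq I$ and $G=(I+H)^{-1}$. The Woodbury identity gives
$$\Lambda_t-\Lambda_{t-1}=-e^\top Ge+2\eta^\top Ge+\eta^\top HG\eta.$$
Except with probability $\zeta$, the exponential supermartingale gives $2\sum_t\eta^\top Ge\le\frac14\sum_t\|e\|^2+8L$. Except with probability $2kT\zeta$, tail bounds along the eigenvectors of $H$ give $\eta^\top H\eta\le2L\operatorname{tr}H$ in every round. Using $G\succeq I/2$, $\Lambda_0\le d$ and (2), we get $\sum_t\|e\|^2\lesssim d$.

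Under (a), $\|e\|^2\le\Lambda_{t-1}\le B$ for a deterministic $B\lesssim d$. Put $Y_t=\|e\|^2\mathbf 1\{\Lambda_{t-1}\le B\}$. Then $\exp\sum_t(\frac12\mathbb E[Y_t\mid\text{past}]-Y_t)/B$ is a supermartingale, and (b) follows.

For (c), we use a moving normalization, as in [20]. Define $U_t'$ like $U_t$, with $p$ in place of $P$. It is known before round $t$. Let $\epsilon'=\sqrt{2kL/\lambda}$, $C_t=U_t'^{-1/2}U_{t-1}'^{1/2}$ and $B_t=I-C_tC_t^\top$. For either sign,
$$X_t:=\pm U_t'^{-1/2}(V_t-U'_t)U_t'^{-1/2}-\epsilon'I=C_tX_{t-1}C_t^\top+\Xi_t-\epsilon'B_t.$$
Here $\Xi_t$ is conditionally centered, $\|\Xi_t\|\le k/\lambda$, and $\mathbb E\Xi_t^2\preceq(k/\lambda)B_t$. For $a=\epsilon'\lambda/k$, it follows that $\log\mathbb Ee^{a\Xi_t}\preceq a\epsilon'B_t$. By (K2),
$$\mathbb E[\operatorname{tr}e^{aX_t}\mid\text{past}]\le\operatorname{tr}e^{aC_tX_{t-1}C_t^\top}\le\operatorname{tr}e^{aX_{t-1}}+\operatorname{tr}B_t.$$
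The last step sums Jensen's inequality $e^{y^\top Xy}\le y^\top e^Xy+1-\|y\|^2$ over $y=C_t^\top u$, with $u$ ranging over an eigenbasis of $C_tX_{t-1}C_t^\top$.

Hence $\mathbb E\operatorname{tr}e^{aX_t}\le2dL$. Except with probability $\zeta$, Markov's inequality gives $X_t\preceq(2L/a)I=\epsilon'I$. Finally, $U_t'\preceq U_t\preceq(1+NT\zeta)U_t'$. ∎

The next lemma is a hazard-rate argument in the spirit of [21].

**Lemma 2.** Let $Y_i=a_i+w_iZ_i$ for at most $N$ independent standard normals $Z_i$, and let $\pi_i(a)=\zeta+\Pr(Y_i=\max_jY_j)$. If $|e_i|\le L^{-3}w_i$ for all $i$, then $\xi_i=\log(\pi_i(a+e)/\pi_i(a))$ satisfies
$$|\xi_i|\le1/L,\qquad\sum_i\pi_i(a+e)w_i^2\xi_i^2\lesssim\sum_i\pi_i(a+e)e_i^2.$$

*Proof.* Along the segment from $a$ to $a+e$, we have $\pi_i'=\sum_{j\ne i}c_{ij}(e_i-e_j)$, where $c_{ij}=c_{ji}=-\partial\pi_i/\partial a_j\ge0$. We claim that
$$\sum_{j\ne i}c_{ij}(w_i+w_j)\le L^2\pi_i.\tag{3}$$
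First, $w_i\sum_jc_{ij}=w_i\,\partial\pi_i/\partial a_i=\mathbb E[Z_i\mathbf 1\{i\text{ wins}\}]\le\sqrt{2L}\,\pi_i$.

Next, let $z_j=(Y_i-a_j)/w_j$ and $G=\prod_{j\ne i}\Phi(z_j)$. Then $\sum_jc_{ij}w_j=\mathbb E[G\sum_{j\ne i}h(z_j)]$. The Mills-ratio bound $\varphi(z)\le(1+|z|)\Phi(-|z|)$, applied separately for $z<0$ and $0\le z\le\sqrt{2L}$, gives
$$h(z)\le2(1+\sqrt{2L})\log(1/\Phi(z))+\zeta.$$
For larger $z$ this holds because $h(z)\le\zeta$. Since $G\log(1/G)\le L(G+\zeta)$, we obtain (3).

By (3), $|\pi_i'|\le\pi_i/L$, which proves the first assertion. Cauchy–Schwarz and (3) also give
$$\frac{w_i^2\pi_i'^2}{\pi_i}\le2L^4\pi_ie_i^2+2L^2\sum_{j\ne i}c_{ij}w_ie_j^2.$$
By (3) again, the sum over $i$ is at most $4L^4\sum_i\pi_ie_i^2$. Each $\pi_i$ varies by a factor of at most 2 on the segment, so integrating proves the second assertion. ∎

Call a history *good up to $\tau$* if, for all $t\le\tau$, it satisfies (b), (c), and $|e_t(i)|\le L^{-3}w_t(i)$ for all $i$. When comparing two histories, we mark the second with bars, omit the indices $(t,i)$, and write
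$$q=s/\bar s,\qquad\chi=q+1/q-2.$$
The $\lceil6L\rceil$ arms with the largest means in a block are its *top* arms; in a smaller block, all arms are top. An arm is *exceptional* if it is top or if $\|x_i\|^2<\zeta$. Otherwise it is *regular*.

**Lemma 3.** The histories that are good up to $\tau$ can be given $e^{\tilde O(\lambda)}$ labels so that any two with the same label satisfy the following.

(i) The sum of $(3+\chi)(m+\bar m)$ over $t\le\tau$ and exceptional $i$ is $\tilde O(k)$.

(ii) For each $t\le\tau$ and regular $i$, there are $\xi,\bar\xi\in[-1,1]$ and a nondecreasing function $F$ such that
$$P=e^\xi F(v\sqrt s),\qquad\bar P=e^{\bar\xi}F(v\sqrt{\bar s}),$$
$$F(e^aw)\le e^{20La+\zeta}F(w)\quad\text{for }0\le a\le\tfrac12.\tag{4}$$
The sum of $m\xi^2+\bar m\bar\xi^2$ over these pairs $(t,i)$ is $\tilde O(K)$.

*Proof.* **The labels.** Fix a block that has a regular arm, and let $y_*$ be the smallest mean of its top arms. Let
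$$G_t(y)=\prod_{j\text{ in the block}}\Phi\big((y-\mu_j)/w_t(j)\big).$$
Then $G_t(y_*)\le2^{-6L}\le\zeta^4$. Split $-\log G_t(y)=H_t^+(y)+H_t^-(y)$ according to whether $\mu_j\le y$. Widths never increase, so both parts are monotone in $t$.

Put $w^\circ=v/\sqrt\lambda$ and $y_l=y_*+\zeta^3w^\circ e^{l\epsilon}$ for integers $0\le l\le5L/\epsilon$. For every block and every $t\le\tau$, the label records

- $\lfloor\min\{H_t^\pm(y_l),2L\}/\epsilon\rfloor$ for each $l$, and
- $\lfloor\log_2(s_1(i)/s_t(i))\rfloor$ for each top arm $i$.

There are at most $(T+1)^M$ nondecreasing sequences of length $\tau$ with $M$ possible values. The logarithm of the number of labels is therefore $\tilde O(k/\epsilon^2)=\tilde O(\lambda)$.

**Part (i).** For a top arm, $q\in[1/2,2]$. Also $s_t(i)\le\|x_i\|^2/(\lambda+n_{t-1}(i)\|x_i\|^2)$, so $\sum_tm_t(i)\le L$. For the other exceptional arms, $\chi\le1+T$ and $m,\bar m\le2\zeta$.

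**Part (ii).** Define
$$F(w)=\zeta+\int_0^\infty h(z)\,G_t(\mu_i+wz)\,dz,$$
which is nondecreasing. To prove (4), substitute $z\mapsto e^{-a}z$. On $z\ge0$ we have $-(\log h)'\le z+1$, so $h(e^{-a}z)\le e^{20La}h(z)$ for $z\le4\sqrt L$. The remaining integral is at most $\zeta^2\le\zeta F(w)$.

Suppose the scores had the true means $\mu_j$. Then arm $i$ would win with probability $\int_{\mathbb R}h(z)G_t(\mu_i+w_t(i)z)\,dz$. Since $\mu_i\le y_*$, the part with $z<0$ is at most $G_t(y_*)\le\zeta^4$. Lemma 2, (c) and (4) now give
$$\log\big(P/F(v\sqrt s)\big)=\xi^0+O(L\epsilon),$$
where $|\xi^0|\le1/L$ and, by (b), $\sum m(\xi^0)^2\lesssim v^{-2}\sum Pe^2\lesssim d/v^2+1\lesssim K$. The same holds for the second history with its own function $\bar F$.

It remains to compare $F$ with $\bar F$. All relevant arguments $w$ lie in $[\zeta w^\circ,w^\circ]$. Equal labels give $G_t(y_l)\le e^{2\epsilon}\bar G_t(y_l)+2\zeta^2$.

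In the integral defining $F$, the values with $z>2\sqrt L$ or $\mu_i+wz<y_0$ contribute $O(\zeta^2)$. For any other $z$, the next grid point above $\mu_i+wz$ is at most $\mu_i+e^\epsilon wz$, because $\mu_i\le y_*$. Hence
$$F(w)\le e^{2\epsilon}\bar F(e^\epsilon w)+C\zeta^2\le e^{CL\epsilon}\bar F(w),$$
and the same holds with $F$ and $\bar F$ exchanged.

For large $c$, the $O(L\epsilon)$ errors total at most $1/2$. By (2), they add $\tilde O(\epsilon^2d)=\tilde O(K)$ to the sum. ∎

The following lemma expresses the negative feedback of Section IV.

**Lemma 4.** Two good histories with the same label satisfy $\mathsf D(n_\tau,\bar n_\tau)\lesssim K$.

*Proof.* Let $J_t=\operatorname{tr}(U_t\bar U_t^{-1})+\operatorname{tr}(\bar U_tU_t^{-1})$, so that $J_t\ge2d=J_0$. Write $U=U_{t-1}$ and $\bar U=\bar U_{t-1}$. We have
$$\bar U_t^{-1}\preceq\bar U^{-1}-(1-\rho)\bar U^{-1}(\bar U_t-\bar U)\bar U^{-1},$$
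and Cauchy–Schwarz gives $x_i^\top\bar U^{-1}U\bar U^{-1}x_i\ge\bar s^2/s$. So the first trace increases by at most $\sum_i(m-(1-\rho)\bar m)/q$. Adding the symmetric bound yields
$$J_t-J_{t-1}\le\sum_i\big[-(q-1/q)(m-\bar m)+\rho(\chi+2)(m+\bar m)\big].\tag{5}$$

For regular arms, we claim that
$$(q-1/q)(m-\bar m)\ge\tfrac12\chi(m+\bar m)-C(m\xi^2+\bar m\bar\xi^2).\tag{6}$$
By symmetry, assume $q\ge1$. Put $a=|\xi|+|\bar\xi|\le2$. Since $F$ is nondecreasing, $m/\bar m\ge qe^{-a}$.

- If $m/\bar m\ge\sqrt q$, the left side of (6) is at least $\chi(m+\bar m)(q+1)/(\sqrt q+1)^2\ge\frac12\chi(m+\bar m)$.
- Otherwise $\log q\le2a$ and $|\log(m/\bar m)|\le a$. Both terms involving $q$ are then $O(a^2\min\{m,\bar m\})$.

This proves (6). Summing (5) and using (6), (2) and Lemma 3, we get
$$\sum_{t,i}\chi(m+\bar m)\lesssim K+\rho d\lesssim K.$$

Next,
$$(\sqrt P-\sqrt{\bar P})^2(s+\bar s)\le\min\{1,\log^2(P/\bar P)\}\,(3+\chi)(m+\bar m).$$
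Exceptional arms contribute $\tilde O(k)$ in total. For a regular arm with $|\log q|>1/L$, we have $3+\chi\le4L^2\chi$. For the other regular arms, (4) gives $|\log(P/\bar P)|\le a+10L|\log q|+\zeta$. In that case $m$ and $\bar m$ agree up to a constant factor, and $\log^2q\le\chi$.

The left side therefore sums to $\tilde O(K)$. This sum bounds $\mathsf D(n_\tau,\bar n_\tau)$, by the triangle inequality in $\ell_2$ and the monotonicity of $U_t$ and $\bar U_t$. ∎

**Lemma 5.** Let $D\ge1$. A set of nonnegative vectors $n$ with $\sum_in(i)\le\lambda T$ and $\mathsf D$-diameter at most $D$ can be split into $e^{\tilde O(D)}$ parts, within each of which $U(n)\preceq3U(n')$ for all $n,n'$.

*Proof.* We halve an extra regularizer step by step, as in [22]. Let $U^j(n)=U(n)+(2^j-1)\lambda I$. For $j=\lceil\log_2T\rceil$, these matrices all agree within a factor of 2. It suffices to pass from $j+1$ to $j$ by splitting each part into $e^{\tilde O(D)}$ pieces.

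If the matrices $U^{j+1}$ in a part agree within a factor of 3, then the matrices $U^j$ agree within a factor of 6. Fix $\bar n$ in the part. For another member $n$, put
$$W=U^j(n),\quad\sigma_i=x_i^\top W^{-1}x_i,\quad\delta_i=n(i)-\bar n(i),\quad\mathcal I=\{i:|\delta_i|>n(i)/4\}.$$
On $\mathcal I$ we have $|\delta_i|\le18(\sqrt{n(i)}-\sqrt{\bar n(i)})^2$, so $\sum_{\mathcal I}|\delta_i|\sigma_i\le18D$.

Let $\gamma_i$ be the power of 2 with $1/(600L)<\gamma_i\sigma_i\le1/(300L)$. For $i\in\mathcal I$, round $\delta_i$ independently and without bias to an adjacent multiple $c_i$ of $\gamma_i$. Its variance is at most $\gamma_i|\delta_i|$. By (K3) with $b=1/(300L)$ and $\sigma^2=7b$,
$$\Big\|\sum_{\mathcal I}(c_i-\delta_i)W^{-1/2}x_ix_i^\top W^{-1/2}\Big\|\le\tfrac14$$
with probability greater than $1/2$. By Markov's inequality, $\sum_{\mathcal I}|c_i|/\gamma_i\le CLD$ with probability at least $1/2$.

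Choose an outcome with both properties. Then $U^j(\bar n)+\sum_{\mathcal I}c_ix_ix_i^\top$ lies between $W/2$ and $3W/2$. Each $\gamma_i$ has $O(L)$ possible values, so there are $e^{\tilde O(D)}$ possible vectors $(c_i)$. Group the members of the part by this vector. ∎

### C. Proof of Theorem 1

#### 1) The confidence bound

For each $\tau$, the vectors $n_\tau$ of good histories form a deterministic set. Lemmas 3–5 cover it by $e^{\tilde O(K)}$ classes. Each class has diameter at most $D$, where $1\le D\lesssim K$, and its matrices agree within a factor of 3.

Fix a representative $\bar n$ of a class. Put $\bar U=U(\bar n)$ and $a_i=\bar U^{-1}x_i/\|x_i\|_{\bar U^{-1}}$, so that $\|a_i\|_{\bar U}=1$. For $n$ in the class and an arm $l$, let $g=U(n)^{-1}x_l/\|x_l\|_{\bar U^{-1}}$. Then $\|g\|_{\bar U}\le3$ and
$$g=a_l+\sum_i(\bar n(i)-n(i))\,(x_i^\top g)\,\|x_i\|_{\bar U^{-1}}\,a_i.$$
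By Cauchy–Schwarz, the absolute values of the coefficients sum to at most
$$1+\sqrt{2D\big(\|g\|^2_{U(n)}+\|g\|_{\bar U}^2\big)}\le6\sqrt D.$$

We now combine Maurey's sampling argument with chaining (cf. [23]). The vector $g$ is the mean of a distribution on $\{0,\pm6\sqrt D\,a_i\}$. Let $\mathcal N_j$ be the set of averages of $\lceil36D4^j\rceil$ such points, so that $\log|\mathcal N_j|\lesssim K4^j$. A variance computation shows that some $g_j\in\mathcal N_j$ has $\|g-g_j\|_{\bar U}\le2^{-j}$.

For a fixed vector $u$, the exponential supermartingale gives
$$\Pr\big(|u^\top Q_\tau|>\sqrt{12z}\,\|u\|_{\bar U}\ \text{ and }\ V_\tau\preceq6\bar U\big)\le2e^{-z}.$$
Apply this with $z=\tilde O(K4^j)$ to all $u\in\mathcal N_0$ and all $u\in\mathcal N_j-\mathcal N_{j-1}$, for $j\le\lceil\log_2d\rceil$. The resulting bounds hold for all classes and all $\tau$ with probability at least $1-1/(2T)$. Assume this event and that of Lemma 1.

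Suppose the actual history is good up to $\tau$, and take $n=n_\tau$. By (c), $V_\tau\preceq6\bar U$. The vector $g_0$ and each difference $g_j-g_{j-1}$ contribute $\tilde O(\sqrt K)$ to $g^\top Q_\tau$. The remainder contributes $\tilde O(1)$ by (a). Hence
$$|x_l^\top U_\tau^{-1}Q_\tau|\lesssim\sqrt K\,\|x_l\|_{V_\tau^{-1}}.$$
By (a) and (c), replacing $U_\tau^{-1}$ with $V_\tau^{-1}$ costs $\tilde O(\epsilon\sqrt d)\|x_l\|_{V_\tau^{-1}}$. The regularization term costs at most $\sqrt\lambda\|x_l\|_{V_\tau^{-1}}$. This proves (1) in round $\tau+1$.

For large $c$, (1) implies $|e_{\tau+1}(l)|\le L^{-3}w_{\tau+1}(l)$, so the history is good up to $\tau+1$. Induction from $\tau=0$ proves (1).

#### 2) The regret

Fix a block and a round in which $|e_t(i)|\le w_t(i)$ for all $i$. Let $\mu^*$ be the best mean in the block and $I$ the arm played. Put $W_i=2\sqrt L\,w_t(i)$ and $\Gamma=\mu^*-\max_j(\mu_j-W_j)$, with $j$ ranging over the block.

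Except with probability $2N\zeta$, each score is within $W_i$ of $\mu_i$. In that case $\mu^*-\mu_I\le\Gamma+W_I$. With probability at least $0.1$, this holds and the best arm also scores at least $\mu^*$, which forces $\Gamma\le2W_I$. Therefore $\Gamma\le20\,\mathbb EW_I$, and the conditional expected regret is at most $21\,\mathbb EW_I+4N\zeta$.

Sum over blocks and rounds, and apply (2) and Cauchy–Schwarz. The failure event adds at most $2k$. This gives $\mathbb ER(T)\lesssim v\sqrt{dkT}$. ∎

### D. Proof of Theorem 2

Apart from $V$, $Q$ and $\hat\theta$, the notation in this section is new. Let $\ell=\lceil\log T\rceil$ and $v^*=\sqrt d/\ell^{27}$. Take $c$ so large that $\ell^{40}\le d^{0.01}$ and $\ell$ exceeds every absolute constant needed below.

#### 1) Extreme parameters

The following three instances have no noise.

*Case $v\ge v^*$.* Put $T'=T/(d-1)$ and $\gamma=v^*/\sqrt{T'}$. Use the arms $\gamma\mathbf e_1,\mathbf e_2,\dots,\mathbf e_d$ and $\theta^*=\mathbf e_1$. Since $\gamma^2T\le T'$, the estimated mean of the first arm is at most $v^*/\sqrt{\lambda+T'}$. The least played other arm has an independent centered score with at least this standard deviation. So the first arm loses with probability at least $0.07$ in every round, and $\mathbb ER(T)\ge0.07\gamma T$.

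*Case $\lambda\ge d^2$.* Put $\gamma=d/(4\sqrt T)$. Use the arms $\mathbf e_1,\gamma\mathbf e_2$ and $\theta^*=\frac\gamma4\mathbf e_1+\frac12\mathbf e_2$. Whenever the play counts satisfy $n_1\ge n_2/2$, the first arm has the larger estimated mean and is played with probability at least $1/2$. By comparison with fair coin tosses, $n_1\ge n_2/2$ holds forever with constant probability. The regret is then at least $\gamma T/12$.

*Case $\lambda<d^2$ and $v<d^{-3}$.* Use the arms $\mathbf e_1,\mathbf e_2$ and $\theta^*=\frac14\mathbf e_1+\frac12\mathbf e_2$. The first arm is played first with probability $1/2$. After that, the chance of a first switch is at most $e^{-d^2/256}$ per round. The expected regret is $\Omega(T)$.

#### 2) The main instance

Now let $1\le\lambda<d^2$ and $d^{-3}\le v<v^*$. Substituting $x=\sqrt\lambda\,x'$, $\theta=v\theta'/\sqrt\lambda$ and $r=vr'$ reduces the algorithm to the case $\lambda=v=1$. For that case, it suffices to build an instance with
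$$\|x\|\le1/d,\qquad\|\theta^*\|\le d^{-1/2},\qquad|\eta|\le1/v^*,\qquad\mathbb ER(T)\ge d^{-31}T/4.$$
The original regret is then at least $d^{-34}T/4\ge d\sqrt T$. Set
$$m=\ell^4,\quad\kappa=\ell^{-5},\quad\varepsilon=d^{-1/2},\quad\rho=d^{-10},\quad\omega=\ell^{16}\varepsilon,\quad\Delta=\rho m/10.$$

There are two shared coordinates $o,s$ and $\lfloor(d-2)/(2m+1)\rfloor$ *gadgets*. Each gadget has its own coordinate $f$ and its own sets $A,B$ of $m$ coordinates each. Its arms are
$$\rho\,(a+\sigma\kappa\mathbf e_f+\varepsilon\mathbf e_o),\qquad\sigma=\pm1.$$
For type $\sigma=+1$, the vector $a$ ranges over all vectors with entries $\pm1$ on $A$ and one further nonzero entry, equal to $\pm\sqrt{2m}$, in $B$. For type $\sigma=-1$, exchange $A$ and $B$.

Add a *safe arm* $\mathbf e_s/(2d)$ and a *target* $\mathbf e_s/(2d)+\rho^3\mathbf e_o$. Let $\theta^*=2d\Delta\,\mathbf e_s+\mathbf e_o/d$. The target is better than every other arm by at least $d^{-31}$, and $\log N=O(\ell^4)$.

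Summing over the past plays of a gadget, define
$$\tau=\rho^2\sum1,\quad u=\rho^2\sum\sigma,\quad W=\rho\sum\sigma\eta,\quad M_j=\rho^2\sum\sigma a_j,\quad M_j'=\rho^2\sum a_j.$$
We call $\tau$ the gadget's *clock*. The averages of $V_{jj}$ over $A$ and over $B$ are
$$V_A=1+(3\tau-u)/2,\qquad V_B=1+(3\tau+u)/2.$$

The noise in a gadget is a fair $\pm\nu$ until $|W|=\omega$, and zero afterwards. Here $\nu=\omega/(\rho\lceil\ell^{-11}/\rho\rceil)\le1/v^*$. The safe arm and the target have no noise.

#### 3) Stopping conditions

Stop the process when one of the following conditions first fails. The indices $j\ne l$ lie in $A\cup B$.

- **(S1)** $|M_j|,|M_j'|\le d^{-0.45}$ and $|V_{jl}|\le d^{-0.6}$. If $j,l$ lie in the same set, $|V_{jj}-V_{ll}|\le d^{-0.6}$.
- **(S2)** Every clock is at most $401$, and the target has been played at most $\rho^{-2}$ times.
- **(S3)** Every gadget with clock above $\ell^{-20}$ has $|W|=\omega$. Also, $|Q_j|,|Q_o|\le d^{-0.48}$.
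- **(S4)** Each of $\tau,u,M_j,M_j',V_{jl},V_{jj}$ is within $d^{-9}$ of its initial value plus the sum of its conditional expected increments.

We show that the process runs to time $T$ with probability at least $1/2$. By (S2), this proves the theorem.

Condition (S3) fails with probability $o(1)$. Indeed, a simple random walk stays in $(-n,n)$ for $\Omega(\ell^2n^2)$ steps with probability $e^{-\Omega(\ell^2)}$, and Azuma's inequality bounds $Q_j$ and $Q_o$.

Condition (S4) fails with probability $o(1)$ by (K4). The increments are $O(m\rho^2)$ and vanish unless the gadget is played. Apply (K4) first to $\tau$, up to the time its summed expected increments reach $402$. All the predictable variations are then $O(m^2\rho^2)$.

We say that $X$ has *drift at most $\beta$* if
$$\mathbb E[\text{increment of }X\mid\text{past}]\le\beta\,\mathbb E[\text{increment of }\tau\mid\text{past}]+T^{-2}.$$
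For $|\beta|\le1$, (S4) shows that over any period in which this holds, $X$ grows by at most $\beta$ times the elapsed clock time, plus $d^{-8}$. Lower bounds on drift are used in the same way.

Call an event *negligible* if its conditional probability is $O(T^{-3})$. We also stop if one of the negligible events below occurs, which has total probability $o(1)$.

#### 4) The distribution of the sample

Form $V^0$ from $V$ as follows. Delete all off-diagonal entries that involve a coordinate in some $A\cup B$. Replace the diagonal entries on each $A$ and $B$ by $V_A$ and $V_B$. Count plays of the target as plays of the safe arm.

Before stopping, $V,V^0\succeq I$, $\|V-V^0\|\le d^{-0.44}$, and $\|Q-\theta^*\|\le d^{0.03}$. So $\hat\theta-\theta^*$ is within $d^{-0.41}$ of $(V^0)^{-1}(Q-\theta^*)$. Eliminating the coordinates $f$ from this linear system gives
$$\hat\theta_o=-\frac{\varepsilon\kappa^2}{S}\sum_{\text{gadgets}}\frac{uW}{1+\tau\kappa^2}+O(1),\tag{7}$$
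where the Schur complement $S$ lies in $[1,2]$. Hence $|\hat\theta_o|=O(\ell^2)$, and every gadget coordinate of $\hat\theta$ is $o(1)$.

Let $\theta$ be the current sample and $z=\theta_o-\theta_o^*$. The covariance of $\theta$ is at most $I$. Outside a negligible event, Gaussian concentration gives the following:

- Every gadget coordinate of $\theta$ is at most $\ell$ in absolute value.
- $|\theta_o-\hat\theta_o|\le\ell$, and so $|z|\le\ell^3$.
- The best score in a gadget is $\rho m\big(\sqrt{2/(\pi\min\{V_A,V_B\})}+o(1)\big)$.

Since $1+\tau\le\min\{V_A,V_B\}\le1+\frac32\tau$, it follows that
$$\text{a gadget's best score exceeds }2\Delta\text{ if }\tau<1,\text{ and is below }\Delta/2\text{ if }\tau\ge400.\tag{8}$$

Now condition on all coordinates outside one gadget, with $|z|\le\ell^3$. Define the *reference law* by taking independent
$$\theta_A\sim\mathcal N(0,I/V_A),\quad\theta_B\sim\mathcal N(0,I/V_B),\quad\theta_f\sim\mathcal N(\bar f,1/V_{ff}),$$
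where $V_{ff}=1+\tau\kappa^2$ and $\bar f=\kappa(W-u\varepsilon z)/V_{ff}$. The true conditional density is proportional to the reference density times $e^{-E-E'}$, where
$$E=\sum_{j<l}V_{jl}\theta_j\theta_l+\sum_j\theta_j\big(M_j\kappa\theta_f+M_j'\varepsilon z-Q_j\big),\qquad E'=\tfrac12\sum_j(V_{jj}-V^0_{jj})\theta_j^2.$$

Under both laws, leaving the box $[-\ell,\ell]^{2m+1}$ is negligible. On the box, $|E|\le d^{-0.44}$ and $|E'|\le d^{-0.59}$. Averaged over the signs of the $\theta_j$, the term $E$ is zero, so $e^{-E}$ averages to $1+O(d^{-0.88})$. These signs do not affect which gadget or type wins.

#### 5) Condition (S1) persists

In a played arm, every nonzero $a_j$ has the sign of $\theta_j$.

*The sums $M_j$ and $M_j'$.* Condition on everything except the sign of $\theta_j$. The conditional mean of that sign is, in absolute value, at most
$$\ell\,\big(2m\ell d^{-0.6}+2\kappa\ell d^{-0.45}+d^{-0.48}\big).$$
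Since $|a_j|\le\sqrt{2m}$, the absolute drifts are $O(d^{-0.45}/\ell)$.

*The entries $V_{jl}$.* Condition on everything except the signs $s_j,s_l$ of $\theta_j,\theta_l$. Their law is proportional to $e^{-Js_js_l-h_1s_j-h_2s_l}$, where $J=V_{jl}|\theta_j\theta_l|$ and $|h_1|,|h_2|\le d^{-0.44}$. Thus
$$\mathbb E[s_js_l]=\frac{\tanh h_1\tanh h_2-\tanh J}{1-\tanh J\tanh h_1\tanh h_2}.$$
The drift of $V_{jl}$ away from zero is therefore at most $d^{-0.8}$.

*The differences $V_{jj}-V_{ll}$.* Exchanging $|\theta_j|$ and $|\theta_l|$ within one set preserves the winning type. If $E$ is dropped and $E'$ is kept, the larger absolute value is less likely to sit at the coordinate with the larger diagonal entry. Restoring $E$ and averaging over signs changes probabilities by a factor $1+O(d^{-0.88})$. So the drift away from zero is again at most $d^{-0.8}$.

Apply these bounds from the last time each quantity was zero or changed sign. Clocks are bounded, so (S1) cannot be the first condition to fail.

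#### 6) The imbalance $u$ takes the sign of $W$

Let $p_\pm$ be the probabilities, under the reference law, that type $\pm$ of this gadget wins. By Step 4, the true probabilities are $(1+O(d^{-0.59}))p_\pm$, up to negligible terms. After removing a common term and the factor $\rho$, the best scores of the two types are
$$Y_+=\|\theta_A\|_1+\sqrt{2m}\|\theta_B\|_\infty+\kappa\theta_f,\qquad Y_-=\|\theta_B\|_1+\sqrt{2m}\|\theta_A\|_\infty-\kappa\theta_f.$$

*While the noise is on.* The map $(\theta_A,\theta_B,\theta_f)\mapsto(\theta_B,\theta_A,-\theta_f)$ exchanges the types. On the box, it changes the reference log-density by at most $\ell^6|u|+4\kappa\ell\omega$. So while $|u|\le\varepsilon$, the absolute drift of $u$ is at most $\omega$. By (S3), the noise ends with $|u|\le\varepsilon/2$.

*After the noise ends.* By symmetry, suppose $W=\omega$. Then $\bar f\ge\kappa\omega/2$. Put $\bar V=(V_A+V_B)/2$ and write
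$$\theta_A=\sqrt{\bar V/V_A}\;\theta_A^0,\qquad\theta_B=\sqrt{\bar V/V_B}\;\theta_B^0,\qquad\theta_f=\theta_f^0+\bar f.$$
Let $Y_\pm^0$ be the scores at $\theta^0$. They are exchangeable.

Both $\sqrt{\bar V/V_A}-1$ and $1-\sqrt{\bar V/V_B}$ have the sign of $u$ and size $\Theta(|u|)$. Outside a negligible event, the $\ell_1$ terms in $Y_\pm^0$ are $\Theta(m)$ and the $\ell_\infty$ terms are $O(m/\ell)$. Consequently, while $u\ge-\varepsilon$,
$$Y_+\ge Y_+^0+D,\qquad Y_-\le Y_-^0-D,\qquad D=c_0m\max\{u,0\}+\kappa^2\omega/4,$$
where $c_0>0$ is absolute.

Let $y$ be the best score outside the gadget, on the same scale. The event $\{Y_+^0>\max(Y_-^0,y)\}$ has probability $p^0\le1/2$. Up to negligible terms, $p_-\le p^0$.

The scores $Y_\pm^0$ are $2\sqrt m$-Lipschitz functions of a standard Gaussian vector. So $\{Y_+^0+D>\max(Y_-^0-D,y)\}$ contains the $r$-neighborhood of the event above, where $r=D/(2\sqrt m)$. Since $\varphi/\Phi\ge1/4$ on $(-\infty,1]$, (K5) gives
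$$p_+\ge\big(1+\tfrac14\min\{r,1\}\big)p^0,$$
again up to negligible terms.

The relative error $O(d^{-0.59})$ is much smaller than $r\ge\ell^4\varepsilon/8$. Hence, for an absolute $c_1>0$, the drift of $u$ is at least
$$c_1\min\big\{1,\ \ell^2\max\{u,0\}+\ell^4\varepsilon\big\}.$$
It follows that $u$ stays above $-\varepsilon$ and reaches $2\varepsilon$ in clock time $O(\ell^{-4})$. It then doubles in every clock interval of length $O(\ell^{-2})$ until it reaches $2\ell^{-2}$, which takes at most $\ell$ doublings. After that it grows at rate at least $c_1$. We conclude that
$$uW\ge c_1\omega/2\quad\text{whenever }\tau\ge1.\tag{9}$$

#### 7) Condition (S2) persists

Let $n$ count the plays of the safe arm and the target together, and let $n'$ count those of the target. Given all coordinates except $s$, the score $\psi$ of the safe arm is Gaussian with
$$\text{mean }\ \Delta-\frac{4d^2\Delta+n'\rho^3z}{4d^2+n},\qquad\text{variance }\ \frac1{4d^2+n}.$$
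For $|z|\le\ell^3$, it is at least $\Delta/2$ with probability at least $0.4$. Let $n^*=\lceil\ell^2/\Delta^2\rceil=O(\ell^{-6}\rho^{-2})$. Once $n\ge n^*$, both the safe arm and the target score in $[0.9\Delta,1.1\Delta]$, outside a negligible event.

*The clocks.* Call a gadget play *late* if the gadget's clock is already at least $400$. By (8), no late play occurs once $n\ge n^*$. Before that, a late play requires all gadget scores to be below $\Delta/2$. Its conditional probability is therefore at most twice that of an increase in $n$, up to a negligible term. By (K4), there are at most $3n^*$ late plays, except with probability $o(1)$. So all clocks stay below $401$.

*The target.* If $n\ge n^*$ and some clock is below 1, then (8) shows that the target is not played. If all clocks are at least 1, then (7) and (9) give $\hat\theta_o\le-\Omega(\ell^2)$. In that case $\theta_o<0$, and the target scores below the safe arm. So the target is played at most $n^*<\rho^{-2}$ times.

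Thus the process runs to time $T$ with probability $1-o(1)$. On that event, at least $T-\rho^{-2}\ge T/2$ rounds each incur regret at least $d^{-31}$, as required. ∎
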